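# De Finetti's Theorem for Convex Non-additive Probabilities

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** We consider an infinite sequence of trials with outcomes in a compact metric space. Beliefs are given by a non-additive probability which is convex, exchangeable, and the lower envelope of a weakly closed set of countably additive probabilities. No independence is assumed. We prove that, on every event determined by long-run frequencies, such beliefs are a mixture of independent and identically distributed non-additive probabilities. The prior can be taken convex, and there is a smallest such prior. The mixture formula holds on all events with an additive prior if and only if beliefs are modular across disjoint samples. For continuous payoffs we find the exact probability that sample averages converge and the limiting value of a diversified portfolio. We also show that de Finetti's weak and strong laws, in their probability one form, are equivalent. Examples show that the representation can fail on other tail events, and that the equivalence fails without convexity.

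## 1. Introduction

This paper asks what an agent facing Knightian uncertainty must believe about the long run, if the order of the trials is irrelevant to her. For a Bayesian, de Finetti(1937) gave the answer: she acts as if the trials were independent and identically distributed (IID) under an unknown law, over which she has a prior. We look for the answer when her beliefs are a convex non-additive probability P, as in Schmeidler(1989).

The question goes back to Dow and Werlang(1993). They showed that, if P is convex and exchangeable, large fluctuations of the sample averages have small probability. As they stressed, this leaves the probability of convergence undetermined, because an event and its complement may both have probability zero. They reached probability one statements for two special kinds of core, which describe the first two of the following variations on Ellsberg(1961).

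Experiment (1): A single urn of unknown composition is sampled over and over.

Experiment (2): Every draw uses a new urn, whose composition is only known to lie in a given range.

Experiment (3): Every draw uses a new urn, all the urns come from one supplier, and the supplier's range is itself uncertain.

Frequencies converge in the first experiment and may oscillate forever in the second. Our main result (Theorem 1) says that, as far as long-run frequencies are concerned, the third experiment is the general case. It holds for every exchangeable convex P with a weakly closed core of countably additive probabilities, when the outcome space is compact metric. A "supplier" is an IID convex non-additive probability, and the prior over suppliers is again convex. Theorem 2 says when the formula holds on all events with an additive prior. Theorem 3 gives the resulting laws of large numbers for continuous payoffs. Theorem 4 shows that, with two colours, any convex prior over ranges can occur.

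Earlier results add a hypothesis to symmetry or stationarity. The limit laws of Walley and Fine(1982), Marinacci(1999) and Maccheroni and Marinacci(2005) assume independence, and those of Huang, Liu, Peng and Qu(2024) assume mixing. Walley(1991) and de Cooman, Quaeghebeur and Miranda(2009) obtain a representation when every element of the core is exchangeable. Cerreia-Vioglio, Maccheroni and Marinacci(2016) prove an ergodic theorem under continuity along all monotone sequences of events. Each of the last two hypotheses forces frequencies to converge, and so excludes experiment (2).

The closest work is by Epstein and Seo(2010, 2015), to whom we owe the idea of letting de Finetti's parameter be an ambiguous IID model. They obtain an additive prior from symmetry together with further axioms, first for multiple priors and then for belief functions. Theorem 2 is a counterpart of the latter result for all convex P. Theorem 1 needs no axiom on how the trials are related beyond exchangeability. In exchange, the prior is non-additive and equality holds on frequency events. Theorem 4 and Example 2 show that these two features cannot be removed.

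The classical theorem can be proved by conditioning on more and more observations (see Aldous(1985)). We follow that plan, but use two updating rules at once: the Dempster-Shafer rule when an event occurs, and the analogue of Bayes' rule when it does not. Convexity makes the resulting upper probabilities a supermartingale, and its limit is IID (Lemma 6).

## 2. De Finetti's Theorem under Knightian Uncertainty

Let Y be a compact metric space. Events are Borel sets. Probabilities are countably additive and carry the weak topology. A set function W on an algebra of subsets of Y is *concave* if it is monotone, $W(\emptyset)=0$, $W(Y)=1$, and
$$W(A\cup B)+W(A\cap B)\le W(A)+W(B).$$
We write $W(f)$ for the Choquet integral, which equals $\int_0^\infty W(f>t)\,dt$ for $f\ge0$. For concave W it is monotone, sublinear, additive on comonotone pairs, and 1-Lipschitz in the uniform norm (Denneberg(1994)).

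**Definition** A *convex non-additive probability* on Y is a function $P(A)=\inf_{q\in C}q(A)$, with C a non-empty closed set of probabilities, whose conjugate $\bar P(A)=1-P(A^c)$ is concave. We then simply say that P is *convex*. Its *core* $C(P)$ is the set of all probabilities $q\ge P$. We put $E_P[f]=-\bar P(-f)$. On universally measurable sets, P and $\bar P$ mean the infimum and supremum over the core.

We use four standard facts. For the first three see Choquet(1954) and Huber and Strassen(1973, section 2), and for the last see Shapley(1971).

(P1) $\bar P$ is continuous along increasing sequences of events and along decreasing sequences of closed sets. Moreover, $\bar P(A)$ is the supremum of $\bar P$ over closed subsets of A, and its infimum over open supersets of A.

(P2) $C(P)$ is convex and compact. It consists of the q with $q(f)\le\bar P(f)$ for all continuous f, and for such f we have $\bar P(f)=\max_{q\in C(P)}q(f)$.

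(P3) If Y is totally disconnected, each concave function on the clopen sets is the restriction of $\bar P$ for exactly one convex P.

(P4) On a finite algebra, the probabilities below a concave W are exactly the convex combinations of the probabilities which agree with W on some maximal chain of sets.

From now on the outcome of each trial lies in a compact metric space Ω, and T is the shift on $\Omega^\infty$. A function on $\Omega^\infty$ is *local* if it is continuous and depends on finitely many coordinates. Fix a countable set D of local functions with values in [0,1] which is uniformly dense among the continuous functions with values in [0,1].

We identify $A\subset\Omega^n$ with $A\times\Omega^\infty$. For $B\subset\Omega^\infty$ we put $A\vee B=(A\times\Omega^\infty)\cup(\Omega^n\times B)$. The marginal of q on the first n trials is $q_{[n]}$.

**Definition** P is *exchangeable* if it is invariant under all permutations of finitely many coordinates.

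By (P2) and the density of local functions, an exchangeable convex P is also invariant under T. Its core is therefore stable under T and under finite permutations.

**Definition** An exchangeable convex R is an *IID model* if both R and $\bar R$ are multiplicative on the sets $A\times B$. Equivalently, for all n and all events $A\subset\Omega^n$ and $B\subset\Omega^\infty$, with $a=\bar R(A)$ and $b=\bar R(B)$,
$$\bar R(A\times B)=ab,\qquad \bar R(A\vee B)=a+b-ab.\tag{1}$$
The set of IID models is $\mathcal I$. We embed it in $[0,1]^D$ by $e(R)=(\bar R(f))_{f\in D}$. We write $R\preceq R'$, and call R *less uncertain* than $R'$, if $e(R)\le e(R')$, that is, if $C(R)\subset C(R')$.

The first lemma connects this definition with the independence of Gilboa and Schmeidler(1989).

**Lemma 1** An exchangeable convex R is an IID model if and only if $q_{[n]}\otimes q'\in C(R)$ for all n and all $q,q'\in C(R)$. If Ω is totally disconnected, it is enough that (1) hold for clopen sets.

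Proof. If the core contains these products, each left hand side in (1) is at least the right hand side. By concavity the left hand sides add up to at most $a+b$. So (1) holds.

Conversely, assume (1), and fix finite algebras of events in $\Omega^n$ and in $\Omega^\infty$ (of clopen sets, for the last assertion). We claim that $q_{[n]}\otimes q'\le\bar R$ on the product algebra. By (P4) and bilinearity we may assume that the two factors agree with $\bar R$ on maximal chains $(A_i)$ and $(B_j)$, with values $a_i$ and $b_j$. The sets
$$G_{ij}=(A_{i-1}\times\Omega^\infty)\cup(A_i\times B_j)$$
form a maximal chain of the product algebra. Concavity, applied to the two sets in this union, gives $\bar R(G_{ij})\le a_{i-1}+(a_i-a_{i-1})b_j$. The sets $G_{ij}$ and $\Omega^n\times B_j$ have intersection $A_i\times B_j$ and union $A_{i-1}\vee B_j$, so concavity applied to them gives the reverse inequality. Thus the product agrees with $\bar R$ on a maximal chain, and (P4) proves the claim.

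Every open set is an increasing union of sets from such product algebras. By (P1) the inequality extends to all events. QED.

Since the core of an IID model is closed, it also contains every infinite product $q^1_{[n_1]}\otimes q^2_{[n_2]}\otimes\cdots$ with all $q^j$ in the core.

Next we reduce some questions to the Cantor set K. Fix a continuous map φ of K onto Ω, and let it act coordinatewise on sequences. For P on $K^\infty$, put $\varphi P(A)=P(\varphi^{-1}A)$.

**Lemma 2** If P is exchangeable and convex on $\Omega^\infty$, the formula $\bar P^*(B)=\bar P(\varphi B)$, for B clopen, defines an exchangeable convex $P^*$ on $K^\infty$ with $\varphi P^*=P$. The space $\mathcal I$ is compact.

Proof. Taking images preserves unions and inclusions, so the formula gives a concave exchangeable function, and (P3) applies. If F is closed and the clopen sets $B_n$ decrease to $\varphi^{-1}F$, then $\varphi B_n$ decreases to F by compactness. Hence $\varphi P^*=P$ by (P1).

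If P is an IID model, so is $P^*$, by the last assertion of Lemma 1. Also, φ carries IID models to IID models. Those on $K^\infty$, described by their values on clopen sets, form a closed subset of a countable product of intervals. Each $f\circ\varphi$ is a uniform limit of continuous functions with finitely many values, so $R\mapsto e(\varphi R)$ is continuous on this compact set. Its image is $e(\mathcal I)$. QED.

**Definition** Let $L_n(\omega)=\frac1n\sum_{i=0}^{n-1}\delta_{T^i\omega}$, and write $L_nf(\omega)$ for the integral of f under it. Two sequences ω and ω′ are *equivalent* if $L_nf(\omega)-L_nf(\omega')\to0$ for every local f. A *frequency event* is an event which is a union of equivalence classes. Put
$$Z(\omega)=\big(\limsup_n L_nf(\omega)\big)_{f\in D}.$$
We call ω *admissible* for R if $Z(\omega)\le e(R)$, that is, if all limit points of $L_n(\omega)$ lie in $C(R)$.

Frequency events include the convergence of sample averages, their convergence along a given subsequence, and any Borel statement about their set of limit points. They may involve the frequencies of patterns of any length. Let $C_s(R)$ be the set of T-invariant elements of $C(R)$.

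**Lemma 3** Let R be an IID model. Then:

(i) the sequences admissible for R have R-probability one;

(ii) a probability which is invariant under some positive power of T, and absolutely continuous with respect to an element of $C(R)$, belongs to $C(R)$;

(iii) if A is a frequency event, $\bar R(A)=1$ when A contains a sequence admissible for R, and $\bar R(A)=0$ otherwise.

Proof. Let $f\in D$ depend on the first k coordinates, let $0<\lambda\le1$, and put $g=e^{\lambda f}\le1+\lambda f+\lambda^2$. For $q\in C(R)$, (1) gives
$$q\Big(\prod_{i<n}g\circ T^{ik}\Big)=\int_{\mathbb R_+^n}q\Big(\bigcap_{i<n}\{g\circ T^{ik}>t_i\}\Big)dt\le\bar R(g)^n\le e^{n(\lambda\bar R(f)+\lambda^2)}.$$
So the average of the $f\circ T^{ik}$, $i<n$, exceeds $\bar R(f)+2\lambda$ with q-probability at most $e^{-n\lambda^2}$. By the Borel-Cantelli lemma,
$$\limsup_n\frac1n\sum_{i<n}f\circ T^{ik}\le\bar R(f)\qquad q\text{-almost surely}.\tag{2}$$
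Applying (2) to $q,Tq,\dots,T^{k-1}q$ and averaging proves (i).

For a probability θ as in (ii), enlarge k so that θ is $T^k$-invariant. Then (2) holds θ-almost surely, and Fatou's lemma gives $\theta(f)\le\bar R(f)$. This proves (ii).

For (iii) we use a block construction, of a kind that goes back to Walley and Fine(1982). Let $0=n_0<n_1<\cdots$ with $n_j-n_{j-1}\to\infty$, let $\theta_j\in C_s(R)$, and put $j(i)=j$ for $n_{j-1}\le i<n_j$. We claim that under some $q\in C(R)$, almost surely,
$$L_nf-\frac1n\sum_{i<n}\theta_{j(i)}(f)\to0\quad\text{for all }f\in D.\tag{3}$$
Cut the sequence of trials after each $n_j$ and after each perfect square. Let q make the pieces independent, and give a piece of length ℓ inside $(n_{j-1},n_j]$ the law $(\theta_j)_{[\ell]}$. Then $q\in C(R)$. For all but $o(n)$ of the indices $i<n$, the function $f\circ T^i$ depends on a single piece and has mean $\theta_{j(i)}(f)$. Grouped by piece, these terms form independent sums of at most $2\sqrt n+1$ terms each. By Hoeffding's inequality, their total deviates from its mean by more than $\varepsilon n$ with probability at most $2\exp(-2\varepsilon^2n/(2\sqrt n+1))$. This is summable, and (3) follows.

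Now let ω be admissible. Enumerate D, and measure distances by $\|\nu\|=\sum_l2^{-l}|\nu(f_l)|$. Let $L_{n,n'}$ be the average of $\delta_{T^i\omega}$ over $n\le i<n'$. Fix an integer $s\ge1$ and take $n'=n+\lceil n/s\rceil$, so that $L_{n,n'}\le(s+1)L_{n'}(\omega)$. Every limit point of $L_{n,n'}$ is T-invariant and is dominated by a multiple of an element of $C(R)$. By (ii), the distance from $L_{n,n'}$ to $C_s(R)$ tends to zero.

Letting s grow slowly enough with n, we obtain $n_j$ and $\theta_j\in C_s(R)$ with
$$n_j-n_{j-1}\to\infty,\qquad n_j/n_{j-1}\to1,\qquad\|L_{n_{j-1},n_j}-\theta_j\|\to0.$$
Then ω itself satisfies (3), so the corresponding q is carried by the equivalence class of ω. Together with (i), this proves (iii). QED.

The next lemma shows that an IID model can be recognised from frequencies.

**Lemma 4** Put $z(R)=(\max_{\theta\in C_s(R)}\theta(f))_{f\in D}$. The map z is continuous on $\mathcal I$. Each $z(R)$ equals $Z(\omega)$ for some ω. Finally, $z(R)\le e(R')$ if and only if $R\preceq R'$.

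Proof. For $q\in C(R)$ put
$$q^n=q_{[n]}\otimes q_{[n]}\otimes\cdots\in C(R),\qquad\theta^n=\frac1n\sum_{i<n}T^iq^n\in C_s(R).$$
If $f\in D$ depends on the first k coordinates, then $\theta^n(f)=q^n(L_nf)\ge q(L_nf)-k/n$. Hence
$$z_f(R)\le\bar R(L_nf)\le z_f(R)+k/n,$$
and $z_f$ is a uniform limit of continuous functions of R.

Use (3) with $n_j=j!$ for $j\ge1$, choosing the $\theta_j$ so that each $f\in D$ is maximized over $C_s(R)$ by infinitely many of them. Almost every sequence then has $Z=z(R)$.

If $R\preceq R'$, then $z(R)\le e(R)\le e(R')$. Conversely, $z(R)\le e(R')$ means that $C_s(R)\subset C(R')$. Since $q^n$ is $T^n$-invariant and $q^n\le n\theta^n$, Lemma 3(ii) gives $q^n\in C(R')$. As $q^n\to q$, we get $q\in C(R')$. QED.

We also need a maximal inequality. Its proof is the argument of Garsia(1965), with comonotone additivity in place of linearity.

**Lemma 5** Let W be concave on the events of $K^\infty$, continuous along increasing sequences, and invariant under the finite permutations which fix the first N coordinates. If $f\ge0$ is local and $t>0$, then
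$$t\,W(\limsup_nL_nf>t)\le W(f\circ T^N).$$

Proof. Put $g=f\circ T^N$, $V_n=\max_{0\le j\le n}\sum_{i<j}(g\circ T^i-t)$ and $h=g+V_n\circ T\ge0$. Then $V_{n+1}=(h-t)^+$, so h is the sum of the comonotone functions $\min(h,t)$ and $V_{n+1}$. Since $V_n$ depends on finitely many coordinates beyond the N-th, $W(V_n\circ T)=W(V_n)\le W(V_{n+1})$. Therefore
$$W(\min(h,t))+W(V_{n+1})=W(h)\le W(g)+W(V_{n+1}).$$
As $\min(h,t)=t$ wherever $V_{n+1}>0$, we get $t\,W(V_{n+1}>0)\le W(g)$. These events increase with n, and their union contains $\{\limsup L_nf>t\}$. QED.

**Definition** $M(P)$ is the set of probabilities μ on $\mathcal I$ such that
$$P(A)\le\int R(A)\,d\mu(R)\quad\text{for every event }A.$$

The integral makes sense because $\{R:\bar R(A)>t\}$ is the projection of the Borel set $\{(R,q):q\in C(R),\ q(A)>t\}$, and so is universally measurable. An equivalent condition is that $\int\bar R(f)\,d\mu\le\bar P(f)$ for all continuous f. One direction follows by integrating over level sets. The other follows by monotone convergence for open sets, and then by (P1). In particular, $M(P)$ is closed and convex.

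The following lemma is the main step.

**Lemma 6** Let P be exchangeable and convex, and let $H_1\subset\cdots\subset H_r$ be closed subsets of $[0,1]^D$. There is $\mu\in M(P)$ such that, for every j,
$$\mu\{R:\zeta\le e(R)\text{ for some }\zeta\in H_j\}\ \ge\ \bar P(Z\in H_j).$$

Proof. *Step 1: questions and answers.* Let W be concave, let Q be an event, and put $w=W(Q)$. To *ask Q* is to answer "yes" with probability w and "no" with probability $1-w$, and to replace W, respectively, by
$$W^+(A)=\frac{W(A\cap Q)}{w}\qquad\text{or}\qquad W^-(A)=\frac{W(A\cup Q)-w}{1-w}.$$
These are the conjugates of the Dempster-Shafer update on Q and of the Bayes-like update on $Q^c$ (see Gilboa and Schmeidler(1993)).

Both are concave. Both inherit from W continuity along increasing sequences, and every symmetry which preserves Q. Null sets of W remain null, and $W^+(Q^c)=W^-(Q)=0$. The expected new value of A is
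$$W(A\cap Q)+W(A\cup Q)-W(Q)\le W(A).\tag{4}$$

We work on $K^\infty$, starting from $W_0=\bar P^*$, and write $Z^*=Z\circ\varphi$. We ask a fixed sequence of questions $Q_1,Q_2,\dots$, obtaining random set functions $W_1,W_2,\dots$. A counter $N_m$, with $N_0=0$, records how many trials have been used. There are two kinds of question.

(a) *Frequency questions*, for which $N_m=N_{m-1}$. The first r questions are $Q_j=\{Z^*\in H_j\}$. Later we ask each event $\{Z^*_f>t\}$, with $f\in D$ and t rational.

(b) *Sample questions*. For a clopen $A\subset K^k$, a question of type A is $Q_m=T^{-N_{m-1}}A$, and then $N_m=N_{m-1}+k$. Each of the countably many types is used infinitely often.

*Step 2: the limit is IID.* Frequency events are invariant under finite permutations. So $W_m$ is invariant under the finite permutations which fix the first $N_m$ coordinates. For clopen B, the number $W_m(T^{-N}B)$ is therefore the same for all $N\ge N_m$. Call it $U_m(B)$.

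By (4), $U_m(B)$ is a bounded supermartingale. It converges almost surely and in mean to a limit $U(B)$. Almost surely U is concave and exchangeable on the clopen sets.

Suppose that $Q_m$ has type A, and put $a=U_{m-1}(A)$, $b=U_{m-1}(B)$. Given the earlier answers, the expectation of $|U_m(B)-U_{m-1}(B)|$ equals
$$|U_{m-1}(A\times B)-ab|+|U_{m-1}(A\vee B)-(a+b-ab)|.$$
The mean of this expression tends to zero along the questions of type A. Hence U satisfies (1) on clopen sets, almost surely. By (P3) and Lemma 1, it extends to the conjugate of an IID model on $K^\infty$. Let $R\in\mathcal I$ be the image of that model under φ, and let μ be the law of R.

For continuous f, approximate $f\circ\varphi$ uniformly by continuous functions with finitely many values. This gives
$$W_m(f\circ\varphi\circ T^{N_m})\to\bar R(f),\qquad\int\bar R(f)\,d\mu\le\bar P(f).\tag{5}$$
Thus $\mu\in M(P)$.

*Step 3: the limit respects the answers.* Let $\Sigma_m$ be the set of sequences which agree with all the answers given to frequency questions up to stage m. Its complement is a finite union of $W_m$-null sets, so $W_m(\Sigma_m)=1$. In particular we can choose $\omega^m\in\Sigma_m$. The sets $\Sigma_m$ decrease, and the oscillation of each $Z^*_f$ on them tends to zero. Hence $Z^*(\omega^m)$ converges to some ζ.

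If $0<t<\zeta_f$, then $\Sigma_m\subset\{Z^*_f>t\}$ for large m, and Lemma 5 gives $t\le W_m(f\circ\varphi\circ T^{N_m})$. By (5), $\zeta\le e(R)$.

If one of the first j answers is "yes", then $\zeta\in H_j$, because $H_j$ is closed. Since $Q_1\subset\cdots\subset Q_r$, after i answers "no" we have
$$1-W_i(A)=\frac{1-W_0(A\cup Q_i)}{1-W_0(Q_i)}.$$
The probability that the first j answers are all "no" therefore telescopes to $1-W_0(Q_j)=1-\bar P(Z\in H_j)$. QED.

We can now prove the representation.

**Theorem 1 (de Finetti's Theorem for Convex Non-additive Probabilities)** Let Ω be compact metric, and let P be an exchangeable convex non-additive probability on $\Omega^\infty$. There is a convex non-additive probability Π on the space $\mathcal I$ of IID models such that:

(i) the core of Π is $M(P)$;

(ii) for every frequency event A, each $R(A)$ is 0 or 1, and
$$P(A)=\int R(A)\,d\Pi(R)=\Pi\{R:R(A)=1\};$$

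(iii) any convex Π′ on $\mathcal I$ which satisfies (ii) has $\Pi'\ge\Pi$, with equality on every Borel set which contains, along with each of its models, all less uncertain ones.

[By (i), P never exceeds the mixture, on any event. By (ii), the two coincide on frequency events. By (iii), Π is the smallest convex prior with this property.]

Proof. $M(P)$ is closed and convex, and it is non-empty by Lemma 6. Let Π and $\bar\Pi$ be its lower and upper envelopes.

Let A be a frequency event. By Lemma 3(iii) and the definition of $M(P)$, we have $\bar P(A)\ge\bar\Pi\{\bar R(A)=1\}$. For the converse take $q\in C(P)$ and $\varepsilon>0$. By Lusin's theorem, Z is continuous on a compact $A'\subset A$ with $q(A')>q(A)-\varepsilon$. Apply Lemma 6 to the single closed set $Z(A')$. With μ-probability at least $q(A')$, some sequence in $A'$ is admissible for R, and then $\bar R(A)=1$. Hence
$$\bar P(A)=\bar\Pi\{R:\bar R(A)=1\}.\tag{6}$$
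Passing to complements gives (ii).

For closed $F\subset\mathcal I$, let $F^\uparrow$ be the closed set of all $R'$ such that $R\preceq R'$ for some $R\in F$. By Lemma 4, $z(F)$ is closed, so $A_F=\{Z\in z(F)\}$ is a frequency event. Lemmas 3 and 4 give
$$\{R:\bar R(A_F)=1\}=\{R:\zeta\le e(R)\text{ for some }\zeta\in z(F)\}=F^\uparrow.\tag{7}$$

Take closed sets $F_1\subset\cdots\subset F_r$, and put $F_0=\emptyset$. By (6), (7) and Lemma 6 with $H_j=z(F_j)$, some $\mu\in M(P)$ has $\mu(F_j^\uparrow)=\bar\Pi(F_j^\uparrow)$ for all j. Move each $R'\in F_j^\uparrow\setminus F_{j-1}^\uparrow$ to some $R\preceq R'$ in $F_j$. A Borel choice exists because the relation has compact graph. The image μ′ of μ is still in $M(P)$, and
$$\mu'(F_j)\ge\bar\Pi(F_j^\uparrow)\ge\bar\Pi(F_j)\ge\mu'(F_j).$$
So $\bar\Pi(F)=\bar\Pi(F^\uparrow)$ for closed F, and a single element of $M(P)$ attains $\bar\Pi$ on any finite chain of closed sets.

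Applied to the chain $F\cap F'\subset F\cup F'$, this shows that $\bar\Pi$ is concave on closed sets. By inner regularity it is concave on all events. Applied to level sets, it shows that $\bar\Pi(h)=\max_{\mu\in M(P)}\mu(h)$ for continuous h. As $M(P)$ is closed and convex, the separation theorem gives (i).

Finally, if Π′ satisfies (ii), then (7) gives, for closed F,
$$\bar\Pi'(F)\le\bar\Pi'(F^\uparrow)=\bar P(A_F)=\bar\Pi(F^\uparrow)=\bar\Pi(F).$$
By (P1), $\bar\Pi'\le\bar\Pi$, with equality on Borel sets that are stable under passing to more uncertain models. Taking complements proves (iii). QED.

If P is additive, the inequality defining $M(P)$, applied to A and to $A^c$, forces equality and forces μ-almost every R to be additive. So Theorem 1 contains the classical theorem. The next result says exactly how far the classical form of the conclusion extends.

**Theorem 2 (Representation on All Events with an Additive Prior)** Let P be exchangeable and convex on $\Omega^\infty$. There is a probability μ on $\mathcal I$ with $P(A)=\int R(A)\,d\mu(R)$ for every event A if and only if
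$$P(A\times B)+P(A\vee B)=P(A)+P(B)\tag{8}$$
for all n and all events $A\subset\Omega^n$, $B\subset\Omega^\infty$. In that case μ is unique.

[Condition (8) says that a bet on one sample does not hedge a bet on a disjoint sample.]

Proof. Taking complements shows that (8) holds for P if and only if it holds for $\bar P$. Necessity then follows from (1).

For sufficiency, run Steps 1 and 2 of the proof of Lemma 6 with sample questions only. Put
$$d_m(B,B')=U_m(B)+U_m(B')-U_m(B\cap B')-U_m(B\cup B')\ge0.$$
We claim that $d_m(B,B')=0$ whenever the clopen sets B and B′ depend on disjoint sets of coordinates. For $m=0$ this follows from (8) and exchangeability. If it holds for $m-1$, then (4) is an equality at stage m for every set $T^{-N_m}B$ with B clopen. So each $U_m(B)$ has conditional mean $U_{m-1}(B)$. The non-negative quantity $d_m(B,B')$ then has conditional mean zero, and vanishes.

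Thus each $U_m(B)$ is a martingale, and the inequality in (5) is an equality. Monotone convergence gives $\bar P(F)=\int\bar R(F)\,d\mu$ for closed F. By (P1), $\bar P(A)\le\int\bar R(A)\,d\mu$ for all events. The reverse inequality holds because $\mu\in M(P)$.

For uniqueness, let $f_1,\dots,f_r\in D$ depend on the first k coordinates. By (1), any representing μ satisfies
$$\int\prod_j\bar R(f_j)\,d\mu=\int_{[0,1]^r}\bar P\Big(\bigcap_j\{f_j\circ T^{jk}>t_j\}\Big)dt.$$
These moments determine μ, by the Stone-Weierstrass theorem. QED.

We turn to sample averages. Let X be a continuous payoff on Ω, and put $X_i(\omega)=X(\omega_i)$. Let $S_n$ be the average of $X_1,\dots,X_n$, and $S_n'$ the average of $X_{n+1},\dots,X_{2n}$. Let $\Lambda=[\liminf S_n,\limsup S_n]$, which is the set of limit points of $S_n$. For a model R put $J(R)=[E_R[X_1],-E_R[-X_1]]$.

**Theorem 3 (Laws of Large Numbers under Exchangeability)** Let P and Π be as in Theorem 1, and let X be continuous. Then:

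(i) $P(\Lambda\subset J)=\Pi\{R:J(R)\subset J\}$ for every closed interval J, and
$$P(S_n\text{ converges})=\Pi\{R:J(R)\text{ is a single point}\};$$

(ii) for every continuous u on $\mathbb R^2$,
$$\lim_nE_P[u(S_n,S_n')]=E_\Pi\Big[\min_{x,y\in J(R)}u(x,y)\Big];$$

(iii) $P(S_n\text{ converges})=1$ if and only if $P(|S_{2n}-S_n|\le\varepsilon)\to1$ for every $\varepsilon>0$.

[If u is an increasing utility of the first argument alone, (ii) values a large equally weighted portfolio. The agent takes the worst mean in each supplier's range, and then the Choquet expectation over suppliers. Part (iii) says when the two de Finetti laws of Dow and Werlang(1993) hold in probability one form: the strong law does so exactly when the weak law does.]

Proof. Let $R\in\mathcal I$. By Lemma 3, $R(\Lambda\subset J(R))=1$. The sequence with $Z=z(R)$ given by Lemma 4 is admissible. It has $\Lambda=J(R)$, since $C_s(R)$ contains an additive IID law with any given mean in $J(R)$. Hence $\bar R(\Lambda=J(R))=1$, and (i) follows from Theorem 1.

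Put $\Psi=\max_{\Lambda\times\Lambda}u$ and $\psi(R)=\max_{J(R)\times J(R)}u$. The same two facts and (6) give $\bar P(\Psi>t)=\bar\Pi(\psi>t)$ for all t, so $\bar P(\Psi)=\bar\Pi(\psi)$. Replacing u by $-u$, we see that (ii) amounts to the convergence of $c_n=\bar P(u(S_n,S_n'))$ to $\bar\Pi(\psi)$.

For $x,y\in J(R)$, the core of R contains a law under which the first n trials are IID with mean x, and the next n are IID with mean y. So $\liminf\bar R(u(S_n,S_n'))\ge\psi(R)$. By Fatou's lemma, $\liminf c_n\ge\mu(\psi)$ for every $\mu\in M(P)$. Thus $\liminf c_n\ge\bar\Pi(\psi)$.

For the other bound, split the positive integers into sets I and I′, each of upper density one. Let $\alpha_m$ and $\beta_m$ be the averages of the $X_i$ over the first m elements of I and of I′. By exchangeability, some $q_n\in C(P)$ has $q_n(u(\alpha_n,\beta_n))=c_n$. After averaging over permutations, we may take $q_n$ invariant under permutations of the first n elements of I, and likewise of I′. The variance bound for sampling without replacement gives
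$$q_n(|\alpha_m-\alpha_n|^2)\le\|X\|_\infty^2/m\qquad(m\le n),$$
and the same holds for β.

Pass to a subsequence along which $c_n$ tends to $c=\limsup c_n$ and $q_n$ tends to some $q\in C(P)$. As u is uniformly continuous on bounded sets, $q(u(\alpha_m,\beta_m))\to c$. Under q the trials in I are exchangeable in the classical sense, as are those in I′. So $\alpha_m$ and $\beta_m$ converge almost surely. Their limits lie in Λ, because I and I′ have upper density one. Hence $c\le q(\Psi)\le\bar P(\Psi)$, which proves (ii).

Finally, $|S_{2n}-S_n|=|S_n-S_n'|/2$, and these variables are uniformly bounded. So the second condition in (iii) says that $\bar P(|S_n-S_n'|)\to0$. By (ii), this happens exactly when the length of $J(R)$ has $\bar\Pi$-integral zero. By (i), that is the first condition. QED.

With two colours, nothing further can be said about the prior over ranges. Let $\Omega=\{0,1\}$ and $Y=\{(a,b):0\le a\le b\le1\}$. Let $\xi=(\xi_i)$ be independent and uniform on [0,1]. Following Dempster(1967), for $y=(a,b)$ consider the random set
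$$G_y(\xi)=\{\omega:\ \omega_i=1\text{ whenever }\xi_i<a,\ \ \omega_i=0\text{ whenever }\xi_i>b\}.$$
For clopen B, let $\bar R_y(B)$ be the probability that $G_y(\xi)$ meets B. As $G_y(\xi)$ is a product of independent factors, $R_y$ is an IID model. It depends continuously on y, and it describes experiment (2) with range $[a,b]$.

**Theorem 4 (Binomial Trials - Every Convex Prior over Ranges Occurs)** For every convex non-additive probability Γ on Y there is an exchangeable convex P on $\{0,1\}^\infty$ such that $P(A)=\Gamma\{y:R_y(A)=1\}$ for all frequency events A.

Proof. For closed B put $h_\xi(B)=\{y:G_y(\xi)\cap B\ne\emptyset\}$. The set of $(\xi,y,\omega)$ with $\omega\in G_y(\xi)$ is closed. So $h_\xi(B)$ is closed, and $\bar\Gamma(h_\xi(B))$ is upper semicontinuous in ξ. Moreover, $h_\xi$ preserves finite unions and decreasing intersections.

For clopen B, let $\bar P(B)$ be the expectation of $\bar\Gamma(h_\xi(B))$. This is concave and exchangeable, so it defines P by (P3). By (P1) the formula holds for all closed B.

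For $\nu\in C(\Gamma)$, Fubini's theorem gives $\int\bar R_y(B)\,d\nu\le\bar P(B)$ for clopen B, and (P1) extends this to all events. So $\bar P(A)\ge\bar\Gamma\{y:\bar R_y(A)=1\}$.

For almost every ξ, the measures $L_n(\xi)$ converge to the law of ξ. Fix such a ξ, any y, any $\omega\in G_y(\xi)$, and $f\in D$. The function $f_y(\xi')=\max_{G_y(\xi')}f$ is upper semicontinuous, has expectation $\bar R_y(f)$, and satisfies $f(T^i\omega)\le f_y(T^i\xi)$. Hence ω is admissible for $R_y$. By Lemma 3(iii), $h_\xi(B)\subset\{y:\bar R_y(A)=1\}$ for every closed $B\subset A$. Taking expectations and using (P1) gives the reverse inequality. QED.

In particular, if Γ is carried by the diagonal $a=b$, we obtain convex beliefs for experiment (1). Frequencies converge with probability one, and the limit has any prescribed convex non-additive distribution.

Three examples mark the limits of these results.

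*Example 1: IID models need not be belief functions.* Let $\Omega=\{1,2,3\}$, and let $v_1,v_2,v_3$ be pairwise linearly independent vectors in $\mathbb R^2$. For $A\subset\Omega^n$ put
$$\bar R(A)=2^{-n}\dim\operatorname{span}\{v_{\omega_1}\otimes\cdots\otimes v_{\omega_n}:\omega\in A\}.$$
This is the usual tensor power of a linear matroid (see Bérczi et al.(2024)). It is consistent in n, concave and exchangeable, and it satisfies (1). On one trial, R gives 0 to each point and 1/2 to each of the three pairs. No belief function does so, since $3/2>1$.

*Example 2: Theorem 1(ii) does not extend to all tail events.* Join each pair of positive integers independently with probability 1/2. For clopen $B\subset\{0,1\}^\infty$, let $\bar P(B)$ be the probability that B contains the indicator of a set of pairwise joined integers. Then P is exchangeable and convex. Every $\mu\in M(P)$ satisfies
$$\int\bar R(\omega_1=1)^n\,d\mu\le\bar P(\omega_1=\cdots=\omega_n=1)=2^{-n(n-1)/2}$$
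for all n. So Π is concentrated on the model in which every outcome is 0. But the graph almost surely contains an infinite pairwise joined set, which can be chosen greedily, and the law of its indicator lies in $C(P)$. The tail event "finitely many ones" thus has P-probability zero, while the mixture gives it probability one.

*Example 3: Theorem 3(iii) fails without convexity.* Under q, let the trials in $(j!,(j+1)!]$ be all 1 with probability $1/j$ and all 0 otherwise, independently for $j\ge1$, and let $\omega_1=0$. Let P be the lower envelope of the closed convex hull C of the finite permutations of q. It is exchangeable. Since $q(\omega_i=1)\to0$, the expected frequency of ones tends to zero uniformly over C. So $P(|S_{2n}-S_n|\le\varepsilon)\to1$. Under q, however, both kinds of block occur infinitely often, and $\Lambda=[0,1]$ almost surely. Hence $P(S_n\text{ converges})=0$.

Two questions remain open. The exceptional sequences in Example 2 have density zero, and we do not know whether Theorem 1(ii) extends to every event that is unaffected by changing a set of trials of density zero. Nor do we know whether Theorem 4 extends to all convex priors on $\mathcal I$.

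## References

Aldous, David (1985), "Exchangeability and Related Topics", *Lecture Notes in Mathematics* 1117: 1-198.

Bérczi, Kristóf, Boglárka Gehér, András Imolay, László Lovász, Balázs Maga and Tamás Schwarcz (2024), "Matroid Products via Submodular Coupling", arXiv:2411.02197.

Cerreia-Vioglio, Simone, Fabio Maccheroni and Massimo Marinacci (2016), "Ergodic Theorems for Lower Probabilities", *Proceedings of the American Mathematical Society* 144: 3381-3396.

Choquet, Gustave (1954), "Theory of Capacities", *Annales de l'Institut Fourier* 5: 131-295.

de Cooman, Gert, Erik Quaeghebeur and Enrique Miranda (2009), "Exchangeable Lower Previsions", *Bernoulli* 15: 721-735.

Dempster, Arthur (1967), "Upper and Lower Probabilities Induced by a Multivalued Mapping", *Annals of Mathematical Statistics* 38: 325-339.

Denneberg, Dieter (1994), *Non-additive Measure and Integral*. Kluwer: Dordrecht.

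Dow, James and Sérgio R. C. Werlang (1993), "Laws of Large Numbers for Non-additive Probabilities", Ensaios Econômicos da EPGE nº 226.

Ellsberg, Daniel (1961), "Risk, Ambiguity, and the Savage Axioms", *Quarterly Journal of Economics* 75: 643-669.

Epstein, Larry G. and Kyoungwon Seo (2010), "Symmetry of Evidence without Evidence of Symmetry", *Theoretical Economics* 5: 313-368.

Epstein, Larry G. and Kyoungwon Seo (2015), "Exchangeable Capacities, Parameters and Incomplete Theories", *Journal of Economic Theory* 157: 879-917.

de Finetti, Bruno (1937), "La prévision: ses lois logiques, ses sources subjectives", *Annales de l'Institut Henri Poincaré* 7: 1-68.

Garsia, Adriano (1965), "A Simple Proof of E. Hopf's Maximal Ergodic Theorem", *Journal of Mathematics and Mechanics* 14: 381-382.

Gilboa, Itzhak and David Schmeidler (1989), "Maxmin Expected Utility with Non-unique Prior", *Journal of Mathematical Economics* 18: 141-153.

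Gilboa, Itzhak and David Schmeidler (1993), "Updating Ambiguous Beliefs", *Journal of Economic Theory* 59: 33-49.

Huang, Wen, Chunlin Liu, Shige Peng and Baoyou Qu (2024), "Ergodicity and Mixing of Sublinear Expectation System and Applications", arXiv:2411.03512.

Huber, Peter and Volker Strassen (1973), "Minimax Tests and the Neyman-Pearson Lemma for Capacities", *Annals of Statistics* 1: 251-263.

Maccheroni, Fabio and Massimo Marinacci (2005), "A Strong Law of Large Numbers for Capacities", *Annals of Probability* 33: 1171-1178.

Marinacci, Massimo (1999), "Limit Laws for Non-additive Probabilities and Their Frequentist Interpretation", *Journal of Economic Theory* 84: 145-195.

Schmeidler, David (1989), "Subjective Probability and Expected Utility without Additivity", *Econometrica* 57: 571-587.

Shapley, Lloyd (1971), "Cores of Convex Games", *International Journal of Game Theory* 1: 11-26.

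Walley, Peter (1991), *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall: London.

Walley, Peter and Terrence Fine (1982), "Towards a Frequentist Theory of Upper and Lower Probability", *Annals of Statistics* 10: 741-761.
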